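# Optimal state-independent swap schedules for conditional Bernoulli sampling from a typical start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heng, Jacob and Ju showed that order $N\log N$ uniformly proposed Metropolis swaps suffice to sample $N$ independent Bernoulli variables given their sum, when the sum is proportional to $N$ and enough of the odds lie in a fixed interval. We ask what can be gained from any other schedule of pairs, random or not, that does not look at the state. From the worst start the order cannot be improved in general: for some odds satisfying their conditions, every schedule needs order $N\log N$ swaps. From a typical start, meaning a draw from the target, order $N\log\log N$ swaps suffice under the same conditions. If moreover the success probabilities are independent draws from a bounded density, the best schedule from a typical start uses
$$(1+o(1))\,\frac{N\log\log N}{2\log 3}$$
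swaps. The lower bound follows covariances along paths and uses a potential function across scales. It is attained by random matchings between variables with nearby odds.

## 1. Scans for the conditional Bernoulli distribution

### 1.1 Problem statement

Fix $p\in(0,1)^N$, write $q_n=1-p_n$ and $w_n=p_n/q_n$, and label the sites so that $w_1\le\dots\le w_N$. Let $\mu$ be the law of independent Bernoulli$(p_n)$ variables. The target $\pi=\mathrm{CB}(p,I)$ is $\mu$ conditioned on $\mathbb X=\{x\in\{0,1\}^N:\sum_n x_n=I\}$.

A *swap* at sites $i<j$ does the following.

1. With probability $r=w_i/w_j$, it exchanges $x_i$ and $x_j$.
2. Otherwise it sorts them, replacing $(x_i,x_j)$ by $(x_i\wedge x_j,\,x_i\vee x_j)$.

This is the Metropolis rule, and it is reversible for both $\mu$ and $\pi$.

A *scan of length $T$* is a random list of at most $T$ pairs, at which swaps are performed in order. Its law is arbitrary and may depend on $p$ and $I$, but the list is independent of the initial state and of the acceptance variables. Every listed pair counts, even if $x_i=x_j$. Other reversible acceptance rules that depend only on the two sites, such as Barker's, are included, since they amount to deleting pairs at random.

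Let $K$ be the kernel of a scan, averaged over the list. We use the two distances
$$d_{\max}(K)=\max_{x\in\mathbb X}\|K(x,\cdot)-\pi\|_{\rm TV},\qquad d(K)=\sum_{x\in\mathbb X}\pi(x)\,\|K(x,\cdot)-\pi\|_{\rm TV}.$$
The second measures mixing from a typical start. It is small when the scan turns a draw from $\pi$ into a nearly independent one. Let $T^*(\epsilon)$ be the least length of a scan with $d(K)\le\epsilon$.

The chain of Chen et al. (1994) is the scan with independent uniform pairs, except that it skips the pairs with $x_i=x_j$. This changes time by a constant factor when $I\propto N$. Heng et al. (2020) proved that it mixes in order $N\log N$ steps, under conditions that allow independent Uniform$(0,1)$ probabilities.

If all the odds are equal, the logarithm is easily removed: the Fisher–Yates shuffle is an exact scan of length $N-1$. Unequal odds cause rejections, and our aim is to find their cost. For Uniform$(0,1)$ probabilities, with $I/N$ bounded away from $0$ and $1$, we show that $T^*(\epsilon)\sim N\log\log N/(2\log3)$ almost surely.

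### 1.2 Approach and related works

A swap between nearby odds is almost always accepted, but it moves information only a short distance along the sorted sites. A swap between distant odds moves it further, but fails more often. Section 2 bounds the covariance that survives a list of swaps. Section 3 shows that a scan must therefore work on about $\log_3\log N$ scales when the odds are spread out, and gives a scan that spends one matching on each.

The closest earlier result is the upper bound of Heng et al. (2020). For equal odds and uniform pairs, the order $N\log N$ is sharp (Diaconis and Shahshahani, 1987). Lower bounds of this order are also known for cyclic-to-random transpositions (Mossel et al., 2004) and for random single-site updates on graphs of bounded degree (Hayes and Sinclair, 2007). Random and deterministic scans are compared by He et al. (2016) and Kwon (2026), and Angel and Holroyd (2018) study fixed lists of lazy swaps that shuffle exactly. We know of no earlier superlinear lower bound for $\mathrm{CB}(p,I)$ that covers all scans.

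The order $N\log\log N$ also appears as the size of comparator networks that select the larger half of a random input (Leighton et al., 1997). Those networks are deterministic and have no target distribution to preserve.

Our upper bounds use a theorem of Caputo et al. (2024) that turns couplings into contraction of relative entropy. One of our couplings is a version of the argument of Heng et al. with favorable and unfavorable pairs.

## 2. Lower bounds via covariances

### 2.1 General strategy

Write $x^{(t)}$ for the state after $t$ swaps. When $x^{(0)}\sim\pi$, the distance $d(K)$ is the total variation distance between the law of $(x^{(0)},x^{(T)})$ and $\pi\otimes\pi$. We bound it from below with a statistic that is essentially bilinear in the two states.

The calculations are done with $x^{(0)}\sim\mu$, and transferred to $\pi$ as explained in Appendix A. Exchanging and sorting never increase the Hamming distance between two states, so our statistics are concentrated. The work lies in bounding their means.

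### 2.2 Covariances along paths

**Proposition 2.1.** *Fix a list of pairs and a site $n$. Let $x^{(0)}\sim\mu$ and $c_t(k)=\operatorname{Cov}(x^{(0)}_n,x^{(t)}_k)$. Then $c_t(k)\ge0$ for all $k$ and $t$. If swap $t+1$ is at $i<j$ and $r=w_i/w_j$, then*
$$c_{t+1}(i)\ge r\,c_t(j)+(1-r)\,p_j\,c_t(i),\qquad c_{t+1}(j)\ge r\,c_t(i)+(1-r)\,q_i\,c_t(j).$$

A *routing* of the list declares each swap to be either *crossing* or *holding*. It defines one path from each site. The path moves to the other site of each crossing swap that it meets, and stays put at each holding swap. The endpoints $\tau(n)$ form a permutation, and each swap is met by exactly two paths. Proposition 2.1 gives
$$\operatorname{Cov}\big(x^{(0)}_n,x^{(T)}_{\tau(n)}\big)\ge p_nq_n\prod_{\text{crossing}}r\prod_{\text{holding}}(1-r)\,p_kq_k,\tag{1}$$
where the products run over the swaps met by the path from $n$, and $k$ is its current site.

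### 2.3 Shortcomings of the usual scans

The next assumption is a deterministic form of the conditions of Heng et al. (2020).

**Assumption 2.1.** There are constants $0\le\zeta<\xi\le1/2$ and $W\ge1$ such that $\xi N\le I\le(1-\xi)N$ and at most $\zeta N$ of the odds lie outside $[1/W,W]$.

Sites with odds in that interval are called *regular*. Under this assumption, neither a systematic scan nor a reweighted random scan improves on $N\log N$.

**Proposition 2.2.** *Under Assumption 2.1 there is $c>0$ such that $d(K)\to1$ for all scans of length at most $cN\log N$ that are deterministic or consist of independent, identically distributed pairs.*

From the worst start, there are odds for which no scan does.

**Proposition 2.3.** *Let $N$ be a multiple of $8$ and $I=N/2$. Let $N/8$ sites have odds $N^{-2}$ and the others odds $1/2$, so that Assumption 2.1 holds. Then $d_{\max}(K)\to1$ for all scans of length at most $N\log N/50$.*

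The three propositions are proved in Appendix B. For a deterministic scan, the test compares $x^{(0)}_n$ with $x^{(T)}_{\tau(n)}$. A random scan can hide $\tau$, so a general lower bound needs a test that does not know the list.

## 3. Proposed analysis

### 3.1 Cheap and costly paths

Define the *level* of a swap $g=\{i,j\}$ as $\ell_g=\log(N/|i-j|)>0$. For $\ell>0$, the *$\ell$-routing* holds at the swaps with $\ell_g\le\ell$ and crosses at the others. Its paths make only short moves. The *cost* $\Gamma_n(\ell)$ is the sum of $\ell_g$ over the holding swaps met by the path from $n$. The following assumption relates this cost to the product in (1).

**Assumption 3.1** (Spread odds).

(a) The empirical distributions of $\log w_1,\dots,\log w_N$ are tight as $N\to\infty$.

(b) There is $\kappa>0$ such that, for large $N$, $\log(w_j/w_i)\ge\kappa(j-i)/N$ whenever $j-i\ge N^{3/4}$.

Suppose the probabilities are the sorted values of independent draws from a bounded density on $(0,1)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, almost surely their empirical distribution function is eventually within $N^{-1/3}$ of the true one. Since $\log(w_j/w_i)\ge4(p_j-p_i)$, Assumption 3.1 holds almost surely. So does Assumption 2.1, provided $I/N$ stays away from $0$ and $1$.

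Informally, paths of cost $\Gamma$ leave a correlation of about $e^{-\Gamma}$ between the initial and final sums over blocks of about $Ne^{-\ell}$ sites. There are about $e^\ell$ blocks, so this can be detected when $\Gamma<\ell/2$. If each path meets one swap at each of the levels $\ell_1<\ell_2<\cdots$, avoiding detection requires $\ell_1+\dots+\ell_k\ge\ell_{k+1}/2$. The partial sums can then at most triple. In a general list the paths change with $\ell$, and the next result shows that this cannot be exploited.

**Proposition 3.1.** *For every list of at most $T$ pairs and every $\alpha>0$,*
$$\int_0^\infty\#\{n:\Gamma_n(\ell)\ge\alpha\ell\}\,\frac{d\ell}{\ell}\le2T\log(1+1/\alpha).$$

**Theorem 1.** *Under Assumptions 2.1 and 3.1, for each $\eta\in(0,1)$, we have $d(K)\to1$ uniformly over all scans of length at most $(1-\eta)N\log\log N/(2\log3)$.*

The proofs are in Appendices B.4 and B.5. Since $d_{\max}\ge d$, the bound also holds from the worst start.

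### 3.2 Multiscale scans and optimal length

A block of sites has *width* $\delta$ if its log-odds differ by at most $\delta$. Given a partition into blocks, we use two operations, performed independently in each block.

- **Sweep.** Label the block $1,\dots,n$. For $k=1,\dots,n-1$ and then for $k=n-1,\dots,1$, swap $k$ with a fresh uniform element of $\{k,\dots,n\}$, doing nothing if that element is $k$.
- **Matching round.** Draw a uniform matching of the block with at most one unmatched site. Keep each pair $\{i,j\}$ independently with probability $\max(w_i,w_j)/w_B$, where $w_B$ is the largest odds in the block. Perform the swaps that are kept.

A sweep costs at most $2N$ swaps. It multiplies the information about the start that is not carried by the block sums by at most $5\delta$. Applying sweeps from fine to coarse partitions gives a general bound.

**Theorem 2.** *Under Assumption 2.1, for large $N$ there is a scan of length at most $CN\log\log N$ with $d(K)\le1/\log N$. The constant $C$ depends only on $(\zeta,\xi,W)$, and the scan depends only on these constants and the odds.*

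A matching round costs at most $N/2$ swaps. Away from extreme odds it contracts information by $\delta^2$, up to logarithmic factors and the information in the block sums. One round therefore passes from width $\delta^3$ to width $\delta$, which is the tripling found above. This gives our main result.

**Theorem 3.** *Under Assumptions 2.1 and 3.1(a), there are scans of length $(1+o(1))N\log\log N/(2\log3)$ with $d(K)\to0$. If Assumption 3.1(b) also holds, then for every $\epsilon\in(0,1)$,*
$$\lim_{N\to\infty}\frac{T^*(\epsilon)}{N\log\log N}=\frac1{2\log3}.$$

The contraction estimates are in Appendix C, and Theorems 2 and 3 are proved in Appendix D.

## 4. Discussion

Over the class of targets considered by Heng et al. (2020), the best guarantee that scans can give has order $N\log N$ from the worst start and $N\log\log N$ from a typical one. By Proposition 2.2, the improvement requires pairs that are random but not independent and identically distributed. The remaining factor $\log\log N$ is due to the unequal odds.

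The results are asymptotic counts of swaps. They do not count the sorting of the odds, and the lower-order terms of our construction dominate at any realistic $N$. Theorem 1 does not cover proposals that look at the state, or one specially chosen start. For Uniform$(0,1)$ probabilities and the worst start, the optimal length lies between the orders $N\log\log N$ and $N\log N$, and we have not determined it.

## Appendix A. Preliminaries

Throughout, $N$ is large and $L=\log\log N$. The constants $c,C>0$ depend only on those in the assumptions. An event is *negligible* if its probability decays faster than every power of $N$.

**Normalization.** Multiplying all the odds by $\lambda$ changes neither $\pi$ nor the swaps. Choose $\lambda$ so that the new probabilities sum to $I$. Assumption 2.1 gives
$$\xi N\le I\le\zeta N+\lambda WN,\qquad \xi N\le N-I\le\zeta N+WN/\lambda,$$
so $c\le\lambda\le C$. After enlarging $W$, the assumptions still hold. Unless stated otherwise, we therefore take $\sum_np_n=I$.

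The *extreme* sites are $E=\{n:|\log w_n|>L\}$, and the others are *central*. Central sites satisfy $\min(p_n,q_n)\ge1/(2\log N)$ and $p_nq_n\ge1/(4\log N)$. Under Assumption 3.1(a), $|E|=o(N)$.

**Sums.** For a set $A$ of sites, let $S_A=\sum_{n\in A}x_n$. Let $f_A$ and $v_A$ be its mass function and variance under $\mu$. Then
$$\max f_A\le\frac{C_1}{\sqrt{1+v_A}},\qquad\mathbb E_\mu[-\log f_A(S_A)]\le\tfrac12\log(1+v_A)+C,\qquad f_{[N]}(I)\ge\frac c{\sqrt N}.\tag{2}$$
The first bound follows by Fourier inversion, since the characteristic function has modulus at most $\exp(-2v_A\sin^2(t/2))$. The second is the Gaussian bound on the entropy of $S_A$ plus an independent Uniform$(0,1)$ variable. The third follows from Chebyshev's inequality, because an integer mean is a mode (Darroch, 1964).

In particular $\pi\le C\sqrt N\mu$. Negligible events thus remain negligible when $\mu$ is replaced by $\pi$, or $\mu\otimes\mu$ by $\pi\otimes\pi$.

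**Bounded differences** (McDiarmid, 1989). Suppose $F$ is a function of $m$ independent inputs, and changing one input changes $F$ by at most $\Delta$. Then
$$\mathbb P(|F-\mathbb EF|\ge t)\le C\exp\big(-ct^2/(m\Delta^2)\big).$$
The same holds if $F$ also depends on an independent uniform permutation of at most $m$ elements, and a transposition changes $F$ by at most $\Delta$.

## Appendix B. Proofs of the lower bounds

### B.1 Proof of Proposition 2.1

Let $\phi(x)=\mathbb E[x^{(0)}_n-p_n\mid x^{(t)}=x]$. By reversibility, $\phi(x)$ is the mean of $x_n-p_n$ after running swaps $t,t-1,\dots,1$ from $x$. Exchanging and sorting preserve the coordinatewise order, so $\phi$ is increasing. It has mean zero under $\mu$. Hence $c_t(k)=\mathbb E_\mu[\phi\,x_k]\ge0$.

The definition of a swap gives
$$c_{t+1}(i)=r\,c_t(j)+(1-r)\,\mathbb E_\mu[\phi\,x_ix_j],$$
$$c_{t+1}(j)=r\,c_t(i)-(1-r)\,\mathbb E_\mu[\phi\,(1-x_i)(1-x_j)].$$
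Since $\mu$ is a product measure and $\phi$ is increasing,
$$\mathbb E_\mu[\phi\,x_ix_j]\ge p_ip_j\,\mathbb E_\mu[\phi\mid x_i=1]=p_j\,c_t(i),$$
$$\mathbb E_\mu[\phi\,(1-x_i)(1-x_j)]\le q_iq_j\,\mathbb E_\mu[\phi\mid x_j=0]=-q_i\,c_t(j).\qquad\square$$

### B.2 Proof of Proposition 2.2

We find a fixed permutation $\tau$ such that $F(x,y)=\sum_n(x_n-p_n)(y_{\tau(n)}-p_{\tau(n)})$ satisfies
$$\mathbb E F(x^{(0)},x^{(T)})\ge cNe^{-CT/N}\quad\text{when }x^{(0)}\sim\mu.\tag{3}$$
Every term of this mean is nonnegative by Proposition 2.1.

*Deterministic scans.* For $u\in[0,1]$ let $G_u=\{n:|\log w_n|\le\log W+u\}$, which has at least $N/2$ elements. Declare a swap holding when exactly one of its sites is in $G_u$. A swap with $r=e^{-\delta}$ is holding for a set of $u$ of measure at most $\min(1,\delta)$, and $-\min(1,\delta)\log(1-e^{-\delta})$ is bounded. So for some $u$, the sum of $-\log(1-r)$ over the holding swaps is at most $CT$.

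Paths that start in $G_u$ stay there. On $G_u$, both $p_kq_k$ and the ratios of odds are at least $c$. Now (1) and Jensen's inequality over these paths give (3).

*Independent, identically distributed pairs.* Take $\tau$ to be the identity. At least $N/4$ regular sites belong to a given pair with probability at most $8/N$. Each of them is never proposed with probability at least $(1-8/N)^T$. Conditioning on the list shows that it contributes at least $p_nq_n(1-8/N)^T$, which gives (3).

If $T\le c'N\log N$ with $c'$ small, the mean in (3) exceeds $N^{3/4}$. Changing one initial bit, acceptance variable or pair changes $F$ by at most $4$. Thus $\{F<N^{2/3}\}$ is negligible under the scan, while its complement is negligible under $\mu\otimes\mu$. Both statements transfer to $\pi$. $\square$

### B.3 Proof of Proposition 2.3

Let $A$ be the set of sites with odds $N^{-2}$. By Appendix A, $\pi(S_A>0)\le C\sqrt N\cdot N\cdot N^{-2}\to0$.

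Fix the list, and apply Proposition 2.1 to the unnormalized product measure, for which $p_j=1/3$ outside $A$. Declare a swap holding when exactly one of its sites is in $A$. A path from $n\in A$ stays in $A$. Its crossing factors equal $1$, and its holding factors equal $(1-2N^{-2})/3\ge1/4$. If it holds $h_n$ times, then
$$\mathbb P\big(x^{(T)}_{\tau(n)}=1\mid x^{(0)}_n=1\big)\ge\frac{\operatorname{Cov}(x^{(0)}_n,x^{(T)}_{\tau(n)})}{p_nq_n}\ge4^{-h_n},\qquad\sum_{n\in A}h_n\le T.$$

Let $y$ equal $1$ on $A$ and have independent Bernoulli$(1/3)$ entries elsewhere. By monotonicity and Jensen's inequality, the final value of $S_A$ from $y$ has mean at least $(N/8)4^{-8T/N}\ge N^{3/4}$. By bounded differences, it is positive outside a negligible event.

Outside another negligible event, $y$ has fewer than $N/2$ ones. Add ones by a fixed rule to obtain a state in $\mathbb X$. This can only increase the final value of $S_A$. The resulting initial law does not depend on the list, so averaging shows that $K(x,\{S_A>0\})\to1$ for some $x\in\mathbb X$. $\square$

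### B.4 Proof of Proposition 3.1

Define
$$\chi(u)=\int_0^u\Big(\frac1s-\frac1{1+\alpha}\Big)\mathbf 1\{\alpha\le s\le1+\alpha\}\,ds,\qquad\psi(u)=\frac u{1+\alpha}+\chi(u).$$
Then $0\le\chi\le\log(1+1/\alpha)-1/(1+\alpha)$. Also $u\psi'(u)\ge\mathbf 1\{u\ge\alpha\}$ for $u\ne\alpha$.

The potential $\Psi(\ell)=\sum_n\psi(\Gamma_n(\ell)/\ell)$ is nonnegative, and it vanishes for small $\ell$. Between consecutive levels of the list the costs are constant, so almost everywhere
$$\ell\,\Psi'(\ell)\le-\#\{n:\Gamma_n(\ell)\ge\alpha\ell\}.$$

When $\ell$ reaches a level, turn the swaps of that level from crossing to holding, one at a time. Each change affects only the two paths through that swap. They trade their remaining portions, and the sum of their costs grows by exactly $2\ell$. So $\Psi$ grows by at most
$$\frac2{1+\alpha}+2\sup\chi=2\log(1+1/\alpha).$$
There are at most $T$ such changes. Since $\Psi\ge0$, its total continuous decrease is at most $2T\log(1+1/\alpha)$. $\square$

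### B.5 Proof of Theorem 1

**The test.** For each power of two $s\le N$, cut $[N]$ into consecutive blocks of $s$ sites, the last possibly shorter. For a block $B$, let $U_B(x)$ be $\sum_{n\in B}(x_n-p_n)$ clipped to $[-\sqrt s\log N,\sqrt s\log N]$. By Hoeffding's inequality, clipping is a negligible event under $\mu$. Set
$$F_s(x,y)=\sum_BU_B(x)U_B(y),\qquad t_s=\sqrt{Ns}\,\log^2N,\qquad\mathcal A=\bigcup_s\{F_s\ge2t_s\}.$$
The event $\mathcal A$ does not depend on the scan.

Changing one coordinate of $x$ or $y$ changes $F_s$ by at most $\sqrt s\log N$. Under $\mu\otimes\mu$ we have $\mathbb EF_s=o(1)$. Hence $\mathcal A$ is negligible under $\mu\otimes\mu$, and so under $\pi\otimes\pi$.

Now fix a list of length $T\le(1-\eta)NL/(2\log3)$ and let $x^{(0)}\sim\mu$. Changing an initial bit changes at most one coordinate of $x^{(T)}$, and changing an acceptance variable changes at most two. So $F_s(x^{(0)},x^{(T)})$ has differences at most $2\sqrt s\log N$ in $N+T\le NL$ inputs. It is therefore within $t_s$ of its mean outside a negligible event, uniformly over lists.

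It suffices to find, for each list, one $s$ with $\mathbb EF_s\ge3t_s$. Then $\mathcal A^c$ is negligible under every list, and hence under every scan started from $\pi$.

**Choice of scale.** Pick $\alpha<1/2$ with $(1-\eta)\log(1+1/\alpha)\le(1-\eta/2)\log3$. The interval $[L^4,\frac14\log N]$ has measure $(1-o(1))L$ under $d\ell/\ell$. By Proposition 3.1, it contains some $\ell$ for which at least $\eta N/3$ paths have $\Gamma_n(\ell)<\alpha\ell$.

Put $\Delta=L^2Ne^{-\ell}$, and let $s$ be the power of two in $[L\Delta,2L\Delta)$. Discard the paths that:

- meet more than $L^2$ swaps, of which there are at most $2T/L^2$;
- start within distance $\Delta$ of an end of a block, of which there are $O(N/L)$;
- start within distance $\Delta$ of $E$, of which there are at most $|E|+2\Delta$.

Each count is $o(N)$, so at least $\eta N/4$ paths of cost below $\alpha\ell$ remain. A crossing moves a path by less than $Ne^{-\ell}$. Each remaining path therefore stays in one block and visits only central sites.

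**The mean.** On such a path, each crossing factor in (1) is at least $e^{-2L}$. A holding swap has $|i-j|=Ne^{-\ell_g}\ge N^{3/4}$, so Assumption 3.1(b) gives $1-r\ge ce^{-\ell_g}$. Its factor is thus at least $e^{-2L-\ell_g}$. The right side of (1) is then at least $\exp(-\alpha\ell-3L^3)$.

All other covariances are nonnegative, so
$$\mathbb EF_s\ge\tfrac14\eta N\exp(-\alpha\ell-3L^3)-1,\qquad t_s\le N\exp(-\ell/2+3L).$$
Since $\alpha<1/2$ and $\ell\ge L^4$, the ratio $\mathbb EF_s/t_s$ tends to infinity. $\square$

## Appendix C. Contraction of information

Write $\mathcal I$ for mutual information and $\mathrm{KL}$ for relative entropy. In this appendix, $X\sim\pi$ and $V$ is any discrete variable defined jointly with $X$. The state $Z$ is obtained from $X$ by swaps whose randomness is independent of $(V,X)$. Two states of $\mathbb X$ are *adjacent* if they differ at exactly two sites.

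We use the following case of Theorem 1 of Caputo et al. (2024), together with their reduction to adjacent pairs.

**Theorem (Caputo, Münch and Salez).** *Let $P$ be an irreducible kernel on the vertices of a finite connected graph, reversible for $\nu$. Suppose that for all adjacent $x,\tilde x$, the laws $P(x,\cdot)$ and $P(\tilde x,\cdot)$ have a coupling whose outcomes are equal with probability at least $1-\rho$ and adjacent otherwise. Then $\mathrm{KL}(\nu'P\,\|\,\nu)\le\rho\,\mathrm{KL}(\nu'\,\|\,\nu)$ for every $\nu'$.*

### C.1 Sweeps

**Lemma C.1.** *Partition the sites into blocks of width $\delta$, and let $\mathcal S$ be the vector of block sums of $X$. After $m$ sweeps,*
$$\mathcal I(V;Z)\le\mathcal I(V;\mathcal S)+(5\delta)^m\,\mathcal I(V;X\mid\mathcal S).$$

*Proof.* A sweep preserves $\mathcal S$. It is a palindromic product of reversible kernels, so it is reversible for $\pi(\cdot\mid\mathcal S)$. It is irreducible given $\mathcal S$, because it can realize any permutation within the blocks. By the chain rule and the theorem above, it suffices to couple one sweep from adjacent states with $\rho=5\delta$.

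The states differ at two sites $a<b$ of one block, and we couple the other blocks identically. At step $k\le a$ of the forward pass, if $x$ uses the partner $J$, let $\tilde x$ use the image of $J$ under the transposition $(a\,b)$. Use a common uniform acceptance variable $U$, so that both chains exchange when $U\le e^{-\delta}$. There are two cases.

- **$k<a$.** If $J\notin\{a,b\}$, or if $J\in\{a,b\}$ and $x_J=x_k$, the discrepancies are unchanged. For the one $J\in\{a,b\}$ with $x_J\ne x_k$, the two exchanges make the states equal.
- **$k=a$.** If $J\in\{a,b\}$, one chain is idle and an exchange in the other makes the states equal. Otherwise the exchanges move the discrepancy from $a$ to $J>k$, and we relabel the discrepancies as $a<b$.

Call a step *risky* if $k=a$ or if exchanges would make the states equal. It *fails* if $U>e^{-\delta}$, which has probability at most $\delta$. After a risky step the states agree outside at most three sites. They have equal sums, so they are equal or adjacent.

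After a failure or a meeting, use identical swaps, which keep the states equal or adjacent. Without a failure, the chains meet by step $n-1$.

It remains to count the risky steps. Put $s_i=n-i+1$ and $\Phi=2(s_a+s_b)/s_k\le4$, with $\Phi=0$ after a failure or a meeting. If $k<a$, then $\Phi$ becomes $0$ with probability $1/s_k$, and is otherwise multiplied by $s_k/(s_k-1)$. Its mean is unchanged. If $k=a$, its next value has mean at most
$$\frac1{s_k}\sum_{s=1}^{s_k-1}\frac{2(s+s_b)}{s_k-1}=1+\frac{2s_b}{s_k}=\Phi-1.$$
So the expected number of steps with $k=a$ is at most $4$. There is at most one other risky step, and the probability of a failure is at most $5\delta$. $\square$

### C.2 Uniform pairs

**Lemma C.2.** *Under Assumption 2.1, $N$ swaps at independent uniform pairs give $\mathcal I(V;Z)\le(1-c)\,\mathcal I(V;X)$.*

*Proof.* We couple adjacent states with discrepancies $a,b$, following the idea of Heng et al. (2020). Use a common acceptance variable. If $a$ or $b$ is not regular, give both chains the same pair. Otherwise, give $\tilde x$ the image under $(a\,b)$ of the pair given to $x$. As in Lemma C.1, the states remain equal or adjacent.

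Call a step *active* if the pair of $x$ meets $\{a,b\}$. This has probability $(2N-3)/\binom N2$ whatever the past, and other steps do not move the discrepancies.

In every state, the regular sites carry at least $(\xi-\zeta)N$ ones and at least $(\xi-\zeta)N$ zeros. So an active step makes progress with conditional probability at least $c$, through a pair $\{a,j\}$ with $j\notin\{a,b\}$ regular. Here $a$ denotes a non-regular discrepancy if there is one.

- If $w_a<1/W$ and $x_j=0$, the discrepancy moves from $a$ to $j$.
- If $w_a>W$ and $x_j=1$, it does the same.
- If $a,b$ are regular and $x_j\ne x_a$, both chains exchange with probability at least $W^{-2}$, and they meet.

Three successive active steps with progress force a meeting. A Binomial$(N,(2N-3)/\binom N2)$ variable is at least $3$ with probability at least $c$. So the chains meet within $N$ steps with probability at least $c$, and the theorem of Caputo et al. applies. $\square$

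### C.3 Matching rounds

Let $D(X)$ be the mean, over $V$, of the relative entropy of the law of $X_{E^c}$ given $V$ with respect to the marginal of $\mu$ on $E^c$.

**Lemma C.3.** *Partition the central sites into $m$ blocks of width $\delta\le1$. One matching round gives*
$$D(Z)\le(\log N)^9\,\big(\delta^2D(X)+m\big).$$

*Proof.* All states and measures below are restricted to the central sites. Let $P$ be the kernel of the round.

**A product approximation.** In a block $B$ of $n$ sites, put
$$u_j=\frac{w_j}{w_B},\qquad\theta=\frac1n\sum_{j\in B}p_j,\qquad\beta=\frac\theta{w_B}=\frac1n\sum_{j\in B}q_ju_j.$$
Then $\theta,\beta\in[\gamma,1-\gamma]$ with $\gamma=1/(6\log N)$. A one at $i$ that is matched with a zero at $j$ moves with probability
$$\frac{\max(w_i,w_j)}{w_B}\min\Big(1,\frac{w_j}{w_i}\Big)=u_j,$$
which does not depend on $i$.

Let $\tilde P$ update the sites independently. It marks each zero with probability $\theta$, fills a marked zero $j$ with probability $u_j$, and empties each one with probability $\beta$. Since $\theta u_j=\beta w_j$, site $j$ then has mean
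$$p_j+\rho_j(x_j-p_j),\qquad\rho_j=1-\beta/q_j.$$
As $\beta/q_j\in[e^{-2\delta},e^\delta]$, we have $|\rho_j|\le2\delta$. We claim that
$$A:=\mathbb E\,\mathrm{KL}\big(P(X,\cdot)\,\|\,\tilde P(X,\cdot)\big)\le m(\log N)^7.\tag{4}$$

The left side is a sum over blocks. Consider a block that holds $k$ ones. Under $P$, mark the zeros that are matched with ones. Let $M$ be their number, and $M'$ the number of them that are filled. By symmetry, the marked set is uniform given $M$. Given the marked and filled sets, the emptied set is a uniform $M'$-subset of the ones.

The likelihood ratio of these three sets, under $P$ against $\tilde P$, is therefore at most $1/\{b_{n-k,\theta}(M)\,b_{k,\beta}(M')\}$, where $b$ denotes the binomial mass function. By data processing, the block contributes at most the mean of
$$Y=-\log b_{n-k,\theta}(M)-\log b_{k,\beta}(M').$$
Always $Y\le n\log(1/\gamma)$, which suffices if $n<\log^6N$.

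Suppose $n\ge\log^6N$. Two given sites are matched with probability $1/n$ or $1/(n-1)$. So under $\mu$, the means of $k$, $M$ and $M'$ are $n\theta$, $n\theta(1-\theta)+O(1)$ and $n\theta\beta+O(1)$. Generate the matching from a uniform permutation. By bounded differences, all three variables are within $\sqrt n\log N$ of these means outside a negligible event, and this transfers to $\pi$.

Outside that event, $k$ and $n-k$ are at least $n\gamma/2$, while $M-(n-k)\theta$ and $M'-k\beta$ are $O(\sqrt n\log N)$. The standard estimate
$$-\log b_{h,\theta}(j)\le\log(h+1)+\frac{(j-h\theta)^2}{h\theta(1-\theta)}$$
then gives $Y=O(\log^4N)$. This proves (4).

**Contraction.** Condition on $V=v$. Let $D_v$ and $D'_v$ be the relative entropies of $X$ and $Z$ with respect to $\mu$, and let $A_v$ be the conditional version of $A$. Define $e_j$ by
$$\mathbb E[Z_j\mid X,Z_{<j}]=p_j+\rho_j(X_j-p_j)+e_j.$$
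The chain rule and Pinsker's inequality give $2\sum_j\mathbb Ee_j^2\le A_v$.

The measure $\mu(x)\tilde P(x,z)$ is a product over sites, and the law of $(X,Z)$ has relative entropy $D_v+A_v$ with respect to it. The same two tools, followed by Jensen's inequality, give
$$D_v+A_v\ge2\sum_j\mathbb E\big(\mathbb E[X_j\mid X_{<j},Z_{<j}]-p_j\big)^2\ge2\sum_j\mathbb E\big(\mathbb E[X_j\mid Z_{<j}]-p_j\big)^2.$$

Finally, apply the chain rule to $Z$ and bound each relative entropy by the $\chi^2$ divergence. Using $(s+t)^2\le2s^2+2t^2$, we obtain
$$D'_v\le\sum_j\frac{\mathbb E(\mathbb E[Z_j\mid Z_{<j}]-p_j)^2}{p_jq_j}\le4\log N\,\big\{4\delta^2(D_v+A_v)+A_v\big\}.$$
Average over $v$ and use (4). $\square$

## Appendix D. Proofs of the upper bounds

We start from $x^{(0)}\sim\pi$, so every later state has law $\pi$. By Pinsker's inequality, $2d(K)^2\le\mathcal I(x^{(0)};x^{(T)})$.

### D.1 Proof of Theorem 2

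Let $\delta_k=2^{-2^k}$. We define a partition $\mathcal P_k$ from the odds before normalization, so that it does not depend on $I$. Sites with $|\log w_n|>3\log N$ are singletons. The others are grouped according to the value of $\lfloor(\log w_n)/\delta_k\rfloor$.

Each of those singletons takes its less likely value with $\pi$-probability $O(N^{-5/2})$, so their total entropy is $o(1)$. There are $O(\log N/\delta_k)$ other blocks. The block sums of $\mathcal P_k$ therefore have entropy at most $H/\delta_k$, where $H=C\log^2N$.

Let $k_1=O(L)$ be the least $k$ with $\delta_k\le1/N$. For $k=k_1-1,\dots,3$, perform two sweeps on $\mathcal P_k$. Let $\mathcal I_k$ be the information between $x^{(0)}$ and the resulting state. The initial value satisfies $\mathcal I_{k_1}\le N\le2H/\delta_{k_1}$. If $\mathcal I_{k+1}\le2H/\delta_{k+1}$, then Lemma C.1 and $\delta_{k+1}=\delta_k^2$ give
$$\mathcal I_k\le H/\delta_k+25\delta_k^2\,\mathcal I_{k+1}\le H/\delta_k+50H\le2H/\delta_k.$$
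Hence $\mathcal I_3=O(\log^2N)$. By Lemma C.2, a further $O(NL)$ uniform pairs bring the information below $1/\log^2N$. The total length is $O(NL)$. $\square$

### D.2 Proof of Theorem 3

Cut the central sites into $O(L^2)$ intervals, called *cells*, each of width $1/L$ and with at most $N/L$ sites. Let $\mathcal S(x)$ list the cell sums and the coordinates $x_E$. The scan has four stages, and only the second contributes to the leading term.

**Stage 1: blurring the cell sums.** Choose integers $h\to\infty$ with $h\le L$ and $h|E|=o(N)$. Let $R$ consist of $E$ and every $h$-th site of each cell, beginning with its first. Because the odds are sorted,
$$|R|=(1+o(1))N/h,\qquad\sum_{n\in R}p_n=I/h+o(N/h),$$
and $R$ has at most $(\zeta+o(1))|R|$ non-regular sites.

Given $x_{R^c}$, the vector $x_R$ is conditional Bernoulli with sum $S_R$. Fix $\zeta<\zeta'<\xi'<\xi$. By Hoeffding's inequality, outside a negligible event this smaller system satisfies Assumption 2.1 with constants $(\zeta',\xi',W)$.

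Apply the scan of Theorem 2 to $R$. It does not depend on $S_R$, and its length is $O(|R|L)=o(NL)$. At a cost of $o(1)$ in $d(K)$, we may analyze it as an exact redraw of $x_R$ given $x_{R^c}$.

After that redraw, the information between $x^{(0)}$ and $\mathcal S$ equals $\mathcal I(X_{R^c};\mathcal S(X))$ with $X\sim\pi$. Writing out the conditional and marginal laws of $\mathcal S$, the factors for $x_E$ cancel, and this equals
$$\mathbb E_\pi\Big[\sum_{\text{cells }B}\log\frac{f_{B\cap R}(S_{B\cap R})}{f_B(S_B)}+\log\frac{f_{[N]}(I)}{f_R(S_R)}\Big].\tag{5}$$

If $|A|=o(N)$, then $v_{A^c}\ge cN$. By (2), the law of $S_A$ under $\pi$ then has density $f_{A^c}(I-\cdot)/f_{[N]}(I)\le C$ with respect to its law under $\mu$. Again by (2), the variable
$$\log C_1-\log f_A(S_A)-\tfrac12\log(1+v_A)$$
is nonnegative and has bounded mean under $\mu$. Hence
$$\mathbb E_\pi[-\log f_A(S_A)]\le\tfrac12\log(1+v_A)+C.$$

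Use this bound for the denominators in (5), and the first bound of (2) for the numerators. Within a cell, $p_nq_n$ varies by a factor of at most $e^{1/L}$, so $v_B\le2h\,v_{B\cap R}$. Each cell thus contributes $O(\log L)$, and the last term is at most $C$. So (5) is at most $L^3$. The next two stages do not change $\mathcal S$.

**Stage 2: one matching per scale.** Put
$$\Lambda=\log^{10}N,\qquad\delta_k=(2\Lambda)^{-1/2}e^{-3^k},\qquad k_1=\lceil L/\log3\rceil,$$
so that $\delta_{k+1}=2\Lambda\delta_k^3$. For $k=k_1-1,\dots,0$, subdivide the cells into $O(L^2/\delta_k)$ blocks of width $\delta_k$, and perform one matching round. This stage uses at most $k_1N/2$ swaps.

Take $V$ to consist of $x^{(0)}$ and the extreme coordinates after Stage 1. Let $D_k$ be the quantity of Lemma C.3 after round $k$. Its initial value satisfies $D_{k_1}\le N\log(2\log N)\le2\Lambda/\delta_{k_1}$. If $D_{k+1}\le2\Lambda/\delta_{k+1}=\delta_k^{-3}$, that lemma gives
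$$D_k\le\Lambda\big(\delta_k^2D_{k+1}+1/\delta_k\big)\le2\Lambda/\delta_k.$$
Thus $D_0\le\log^{16}N$. By the chain rule, the state $X$ at the end of this stage satisfies
$$\mathcal I(x^{(0)};X\mid\mathcal S)\le\mathcal I(x^{(0)};X_{E^c}\mid X_E)\le\mathcal I(V;X_{E^c})\le D_0\le e^{16L}.$$

**Stage 3: mixing within cells.** Perform $m=\lceil20L/\log L\rceil$ sweeps on the cells, with the extreme sites as singletons. This uses $o(NL)$ swaps. Since $(5/L)^m\le e^{-16L}$ for large $N$, Lemma C.1 leaves information at most $L^3+1$ about $x^{(0)}$.

**Stage 4: uniform pairs.** By Lemma C.2, a further $O(N\log L)$ uniform pairs reduce this information to at most $1/L$.

Therefore $d(K)\to0$, and the total length is at most $NL/(2\log3)+o(NL)$. Under Assumption 3.1(b), Theorem 1 gives the matching lower bound on $T^*(\epsilon)$ for every $\epsilon\in(0,1)$. $\square$
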